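\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{Sharp Information Theoretic Bounds for\\ Tensor Completion over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor of order $d\geq3$, dimension $n$ and rank at most $r$ over a fixed finite field from noise-free or noisy linear measurements. For every growing rank up to $n^{d-1}/d$, we show that $(1+o(1))dnr/C$ measurements are necessary and sufficient, where $C$ is the capacity of the measurement channel. This limit is attained even if all but a vanishing fraction of the measurements are single random entries. With entries alone, the same limit separates a regime in which the missing entries cannot be predicted from one in which almost all of them are recovered. If $\log n\ll r\ll n$, all of them are recovered.
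\end{abstract}

\section{Introduction}

Rank minimization asks for an array of low rank that explains a given set of inner products with known sensing arrays. When each sensing array selects one entry, the task is called completion. Over finite fields, both problems are closely related to decoding in the rank metric.

For matrices, Tan, Balzano and Draper~\cite{TBD} found the sharp number of uniformly random measurements. They also showed that sensing matrices with about $n\log n$ nonzero entries do equally well. Matrix completion over finite alphabets was analyzed up to a logarithmic factor in~\cite{V}, for stationary column processes in~\cite{Suh}, and through minimum-rank identifiability in~\cite[App.~B]{Yan}.

Tensors were treated by Emad and Milenkovic~\cite{EM}. They proved that slightly more than $dnr$ noise-free, uniformly random measurements suffice, and they gave a converse with the same leading term. For the $q$-ary symmetric channel, their converse carries the factor $\lambda=1/C$, while their sufficient condition carries a larger factor. Their sensing tensors are dense. Moreover, their converse rests on a count of Roth~\cite{R} whose terms vanish at ranks above $n$, so it is established only for $r\leq n$. Tensor rank, however, ranges up to the order $n^{d-1}$.

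At such ranks it is not evident that the $dnr$ parameters of a decomposition are visible in the tensor. Over the real and complex fields, questions of this type are answered with tangent spaces~\cite{L,BM,HT}. That method does not count the tensors over a fixed finite field. Over $\mathbb{F}_2$, Bhrushundi et al.~\cite{BHHKK} bounded the probability that a sum of $r$ random rank-one tensors vanishes, for $r$ up to a small multiple of $n^{d-1}$. The exponent of that probability is about $nr$, not $dnr$.

We strengthen the bounds of~\cite{EM} in three ways. First, we prove a strong converse at $\lambda dnr$ for all growing $r\leq n^{d-1}/d$, which is the whole range in which low rank gives a first-order saving. Second, we match it at every noise level. Third, and most importantly, we match it with measurements that are almost all single entries. Entries alone give an all-or-nothing transition at $\lambda dnr$, and they give exact recovery when $\log n\ll r\ll n$. For larger ranks our exact recovery uses $o(nr)$ dense measurements, and we do not prove that these can be dropped. The field and the order are fixed, and the decoders are not efficient.

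The main argument lets the dimension and the rank grow together, and shows that new slices remove at least as much uncertainty as new rank-one terms add. Comparing systems of neighboring sizes is the cavity method~\cite{ASS}. A version with growing rank appears in~\cite{BKR} and an induction over modes in~\cite{BMM}, both for Gaussian models. Here the comparison is made by a list decoding argument.

Section~\ref{sec:model} sets up the model and proves the entropy estimates. Section~\ref{sec:free} applies them to noise-free measurements, and Section~\ref{sec:noisy} to noisy ones.

\section{The Model}\label{sec:model}

We fix a prime power $q$, an order $d\geq3$ and an error probability $0\leq\epsilon<1-1/q$, and let $n\to\infty$. Logarithms and entropies are to base $q$. The abbreviation ``whp'' means with probability $1-o(1)$, and $o_\gamma(1)$ is a constant that tends to zero with $\gamma$.

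For factor matrices $X=(X^1,\dots,X^d)$, where $X^j\in\F^{n_j\times r}$ has columns $x^j_i$, put
\[
\T(X)=\sum_{i=1}^r x^1_i\otimes\cdots\otimes x^d_i .
\]
We write $X^{\cJ}_{\cB}$ for the columns $i\in\cB$ of the factors $j\in\cJ$. Unless stated otherwise, all $n_j$ equal $n$. The image of $\T(\cdot)$ is then the set $\cT=\cT(n;d;r;q)$ of tensors of rank at most $r$. As in~\cite{EM}, the unknown tensor $\T^*$ is uniform on $\cT$, and $P_e$ is the probability that a decoder fails to output it. In Lemmas~\ref{lem:info} and~\ref{lem:post} and in all theorems, we assume that
\[
r\to\infty,\qquad r\leq n^{d-1}/d .
\]

A measurement is the inner product of $\T^*$ with a sensing tensor, plus independent noise. Sensing tensors are independent of $\T^*$ and of the noise. The noise has law $\pi$, where $\pi(0)=1-\epsilon$ and $\pi(y)=\epsilon/(q-1)$ for $y\neq0$. Put $C=1-H(\pi)$ and $\lambda=1/C$. This is the function $\lambda(\epsilon,q)$ of~\cite{EM}.

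Our schemes use two kinds of measurements. Each entry is sampled independently with probability $p$, which gives a set $\cE$ of expected size $m_e=pn^d$. In addition, $m_u\geq0$ sensing tensors are drawn independently and uniformly. We record the sampled entries of a tensor $\T$ as
\[
Z=(\cE,\T+\Xi),
\]
where, given $\cE$, the entries of $\Xi$ are independent, with law $\pi$ on $\cE$ and uniform elsewhere.

The \emph{score} of a candidate tensor on a set of measurements is $\sum\log(q\pi(y))$, where $y$ runs over the differences between observed and predicted values. For the true tensor, the summands are independent and bounded, with mean $C$. A word over $\F$ is \emph{$\gamma$-balanced} if its empirical distribution is within total variation distance $\gamma$ of uniform. We call $X$ \emph{nearly uniform} if it is independent of $(\cE,\Xi)$ and $H(X)=dnr-o(nr)$.

We use two standard facts~\cite{CT} about a law $P$ with relative entropy $\Delta$ from a product law $P_0$.
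\begin{itemize}
\item[(F1)] The relative entropies of the marginals on disjoint sets of coordinates sum to at most $\Delta$. The mutual information between two such sets is at most $\Delta$.
\item[(F2)] Every event satisfies $P(\mathcal{F})\leq(\Delta+1)/\log(1/P_0(\mathcal{F}))$. If $P=P_0(\,\cdot\,|\mathcal{F})$, then $\Delta=\log(1/P_0(\mathcal{F}))$.
\end{itemize}

The first two lemmas concern the linear code that contains the slices of $\T(X)$. In both, $n_1,\dots,n_{d-1}=\Theta(n)$, $N=n_1\cdots n_{d-1}$ and $s=\Theta(N)$. The matrix $G\in\F^{N\times s}$ has independent columns $g_i$, each an outer product of $d-1$ independent uniform vectors. Constants may depend on those implicit in $\Theta(\cdot)$, and $n$ is large. The span estimate in the first proof parallels~\cite[Sec.~3.2]{BHHKK}.

\begin{lemma}[Anti-concentration]\label{lem:anti}
For all $\eta,\zeta\in(0,1)$ there is $\kappa>0$ with the following property. Let $A\in\F^{s\times b}$ with $1\leq b\leq\kappa n$, and suppose that $Ax$ has weight above $\zeta s$ for every $x\neq0$. Then $\Pr(GA=Y)\leq q^{-(1-\eta)bN}$ for every $Y$.
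\end{lemma}
\begin{proof}
The matrix $A$ keeps rank $b$ when at most $\zeta s$ rows are deleted. Hence its rows $a_i$ contain $\ell=\lfloor\zeta s/b\rfloor$ disjoint bases of $\F^b$. For a nontrivial additive character $\chi$, put $\bias(u)=\E\chi(\langle u,g_1\rangle)$. Averaging over the first factor shows that $\bias(u)\in[0,1]$. Therefore
\[
\Pr(GA=Y)\stackrel{(a)}{\leq}q^{-bN}\!\!\sum_{M\in\F^{N\times b}}\prod_i\bias(Ma_i)
\stackrel{(b)}{\leq}\Big(q^{-N}\sum_{u\in\F^N}\bias(u)^\ell\Big)^b
=\Pr(g_1+\dots+g_\ell=0)^b .
\]
Here $(a)$ is Fourier inversion. For $(b)$, drop the rows outside the bases and apply H\"older's inequality to the $\ell$ bases.

Write $g_i=x_i\otimes g_i'$ with $g_i'\in\F^{N'}$ and $N'=N/n_1$. A subspace of codimension at least $\eta N'/2$ contains $g_i'$ with probability $q^{-\Omega(n)}$. Indeed, the multilinear forms that vanish on it have at least $\eta N'/2$ distinct leading monomials. Each variable occurs in $O(N'/n)$ monomials, so some $k=\Omega(n)$ of them have pairwise disjoint variables. By the footprint bound~\cite{GH}, the number of common zeros is at most the number of monomials that have all exponents below $q$ and are divisible by none of these $k$. The fraction of such monomials is $(1-(1-1/q)^{d-2})^k$.

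If $g_1',\dots,g_\ell'$ span fewer than $(1-\eta/2)N'$ dimensions, then at least $\ell-N'$ of them lie in the span of their predecessors. This event has probability at most $2^\ell q^{-\Omega(n)(\ell-N')}$, which is below $q^{-N}$ when $\kappa$ is small. Otherwise, the sum vanishes with conditional probability at most $q^{-(1-\eta/2)N}$. The two bounds add up to at most $q^{-(1-\eta)N}$.
\end{proof}

For a subspace $V\subseteq\F^z$, let $V^N$ be the space of $N\times z$ matrices with all rows in $V$. The next proof adapts the union bound of Zyablov and Pinsker~\cite{ZP}. See~\cite{GM} for related results on generators of low bias.

\begin{lemma}[List Size]\label{lem:list}
For all $\gamma,\eta\in(0,1)$ there is $\beta>0$ with the following property. Let $1\leq z\leq\beta n$ and $\cS\subseteq\F^{N\times z}$. Suppose that every coset of $V^N$ contains at most $q^{v(N-s-\eta N)}$ elements of $\cS$ whenever $v=\dim V\geq\gamma z$. Then, with probability at least $1-q^{-\beta nN}$,
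\[
|\{W\in\F^{s\times z}:Y-GW\in\cS\}|\leq q^{2\gamma sz}\quad\text{for every }Y.
\]
\end{lemma}
\begin{proof}
Suppose that some $Y$ has a larger list $\cW$. Among the intersections $\cW_0$ of $\cW$ with cosets of the spaces $V^s$, choose one that maximizes $|\cW_0|q^{-\gamma sv}$. The maximum exceeds $q^{\gamma sz}$ and is at most $q^{sv}$, so $v>\gamma z$. If $u\in\F^z$ is not orthogonal to $V$, each level set of $W\mapsto Wu$ in $\cW_0$ lies in a coset of $(V\cap u^\perp)^s$. By maximality, it has at most $q^{-\gamma s}|\cW_0|$ elements.

Choose $\zeta$ so that at most $q^{\gamma s/2}$ words of length $s$ have weight at most $\zeta s$. Take $\kappa$ from Lemma~\ref{lem:anti} for $(\eta/2,\zeta)$, and put $\beta=\eta\gamma\kappa/12$ and $K=\lfloor\kappa n/z\rfloor$. Let $\Lambda\in\F^{z\times v}$ select an information set of $V$. Draw $W_0,\dots,W_K$ independently and uniformly from $\cW_0$, and form
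\[
A=[(W_1-W_0)\Lambda,\dots,(W_K-W_0)\Lambda]\in\F^{s\times Kv}.
\]
For $x\neq0$, the vector $Ax$ takes each value with probability at most $q^{-\gamma s}$. Since $q^{Kv-\gamma s/2}<1$, some outcome satisfies the hypothesis of Lemma~\ref{lem:anti}.

The matrices $D_k=Y-GW_k$ lie in $\cS$ and in one coset of $V^N$, and they determine $GA$. We take a union bound over $V$, $D_0$, $(D_1,\dots,D_K)$ and $A$. The resulting exponent is at most the maximum over $v>\gamma z$ of
\[
z^2+zN+Kv(N-s-\eta N)+Kvs-(1-\eta/2)KvN=z^2+zN-\eta KvN/2 .
\]
As $Kv\geq\gamma\kappa n/2$, this is at most $-\beta nN$.
\end{proof}

\begin{lemma}[Small Ranks]\label{lem:small}
Let $r\to\infty$, $r=o(n^{d-1})$ and $m_e=\lambda dnr$. If $X$ is nearly uniform and $Z$ is the record of $\T(X)$, then $H(X|Z)=o(nr)$.
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$. For some $\eta>0$, at most $q^{(1-2\eta)N}$ words of large length $N$ fail to be $\gamma$-balanced. Put $t=\lceil(r/\eta)^{1/(d-1)}\rceil$, so that $t\to\infty$ and $t=o(n)$.

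A \emph{core} is a choice of $t$ row indices in each factor. Let $X'$ be any tuple of factors. On a core, a mode-$j$ slice of $\T(X')$ equals $Gw$, where $w$ is the corresponding row of the $j$th factor and $G$ depends only on the core rows of the other factors. Call the core \emph{good} for $X'$ if, for every $j$ and $y$, the word $y-Gw$ is $\gamma$-balanced for all but $q^{2\gamma r}$ vectors $w$. Call $X'$ \emph{regular} if at least half of the cores are good.

Apply Lemma~\ref{lem:list} with $z=1$ and with $t$ in place of $n$. It shows that a fixed core is bad for uniform factors with probability $q^{-\Omega(tr)}$. By (F1), applied to $\lfloor n/t\rfloor$ disjoint random cores, the marginal of $X$ on a random core has expected relative entropy $o(tr)$ from uniform. Thus, by (F2), $X$ is regular whp.

Now condition on $X$. For a regular $X'$, put $\mathbf{E}=\T(X')-\T(X)$. Call a row of $X'$ \emph{free} if its slice of $\mathbf{E}$ is $2\gamma$-balanced. Let $\phi(X')$ be the largest fraction of free rows in any one factor. On a random core, the symbol frequencies of a slice have variance $O(1/t)$. Hence there is a good core on which at most $\gamma n$ non-free rows have $\gamma$-balanced slices. To specify $X'$, give the positions and contents of the core rows, the free rows and these exceptional rows. Each remaining row then has at most $q^{2\gamma r}$ possible values. So the number of regular $X'$ with $\phi(X')=\phi$ is at most
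\begin{equation}\label{eq:count}
q^{(\phi+3\gamma)dnr+o(nr)} .
\end{equation}

Call $X'$ \emph{plausible} if, for every $k$, the score of $\T(X')$ on the samples in any $k$ parallel slices is at least $(Ck/n-\gamma)m_e$. Since $m_e/n\to\infty$, Bernstein's inequality and a union bound show that $X$ is plausible whp.

The function $a(e)=q\sum_y\pi(y)\pi(y-e)$ has values in $[0,q]$ and average $1$ over $\F$. On the $\phi n$ parallel slices of $\mathbf{E}$ that belong to free rows, we therefore have
\[
\E\, q^{\rm score}=\prod_\omega\big(1+p(a(E_\omega)-1)\big)\leq\exp(2q\gamma m_e).
\]
Thus $X'$ is plausible with probability at most $q^{-\phi dnr+O(\gamma)nr}$. By~\eqref{eq:count}, the list of regular plausible tuples has expected size $q^{O(\gamma)nr}$. This list is determined by $Z$ and contains $X$ whp. Hence $H(X|Z)\leq O(\gamma)nr$, and $\gamma$ is arbitrary.
\end{proof}

When $r=\Theta(n^{d-1})$, a core is no longer negligible, and a different argument is needed. Fix $p\in(0,1]$ and put $c=Cp$. In the \emph{reference law} $P_0$, the factors are uniform and independent of $(\cE,\Xi)$. Its coordinates are the entries of $X$ and the pairs $(1_{\omega\in\cE},\Xi_\omega)$. A joint law of $(X,\cE,\Xi)$ is \emph{tame} if its relative entropy from $P_0$ is $o(n^d)$.

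Under a tame law, any $k$ entries of $X$ have entropy $k-o(n^d)$. The noise at any $k$ positions, given $\cE$, has entropy $(1-c)k+o(n^d)$, because Hoeffding's inequality~\cite{H} and (F2) control the mean of its reference log-likelihood. By (F1), both estimates survive conditioning on other coordinates.

\begin{lemma}[Large Ranks]\label{lem:large}
Let $\cJ\subseteq[d]$, $n_1,\dots,n_d=\Theta(n)$ and $r=\Theta(n^{d-1})$, with $r\sum_{j\in\cJ}n_j\leq c\prod_{j=1}^dn_j+o(n^d)$. Under any tame law, $H(X^{\cJ}|Z,X^{\cJ^c})=o(n^d)$. Equivalently,
\begin{equation}\label{eq:output}
H(\T(X)+\Xi\,|\,\cE,X^{\cJ^c})=r\sum_{j\in\cJ}n_j+(1-c)\prod_{j=1}^dn_j+o(n^d).
\end{equation}
\end{lemma}
\begin{proof}
The equivalence is the chain rule. We use induction on $k=|\cJ|$, the case $k=0$ being trivial. We may pass to subsequences, so assume that $n_j/n$ and $r/n^{d-1}$ converge.

\emph{Step 1: a differential inequality.} Let $s\leq r$, let $t_j\leq n_j$ for $j\in\cJ$, and let $t_j=n_j$ otherwise. From now on, $X$ denotes the factors truncated to their first $t_j$ rows and $s$ columns. Let $Z_0$ consist of $\cE$, $X^{\cJ^c}$ and $\T(X)+\Xi$ on the truncated box. Then
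\[
F(t,s):=H(X^{\cJ}|Z_0)=s\sum_{j\in\cJ}t_j+(1-c)\prod_{j=1}^dt_j-H(\T(X)+\Xi|\cE,X^{\cJ^c})+o(n^d),
\]
uniformly in $(t,s)$. The last entropy changes by $O(n)$ when $s$ changes by one, and by $O(n^{d-1})$ when some $t_j$ does. Along a subsequence, $F/n^d$ therefore converges uniformly to a Lipschitz function $f(\nu,\alpha)$ of $\nu_j=t_j/n$ and $\alpha=s/n^{d-1}$.

Consider the interior region in which $\alpha\sum_{j\in\cJ}\nu_j<c\prod_{j=1}^d\nu_j$. We shall prove that, wherever $f$ is differentiable in this region,
\begin{equation}\label{eq:pde}
\sum_{j\in\cJ}\nu_j\frac{\partial f}{\partial\nu_j}+(k-1)\alpha\frac{\partial f}{\partial\alpha}\leq0 .
\end{equation}
This suffices. For $0<\tau\leq1$, the region is preserved by the map $\nu_j\mapsto\tau\nu_j$ $(j\in\cJ)$, $\alpha\mapsto\tau^{k-1}\alpha$. By the theorems of Rademacher and Fubini, \eqref{eq:pde} makes $f$ nonincreasing in $\tau$ along almost every such curve. Since $0\leq f\leq\alpha\sum_{j\in\cJ}\nu_j$, the limit at $\tau=0$ is zero. By continuity, $f$ vanishes on the closure of the region, which contains the untruncated system.

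\emph{Step 2: adding slices.} Fix a point of differentiability in the region, with corresponding integers $(t,s)$. Choose $\eta>0$ with
\begin{equation}\label{eq:slack}
s\sum_{l\in\cJ}t_l\leq(c-2\eta)\prod_{l=1}^dt_l .
\end{equation}
Fix small $\sigma,\gamma>0$, and then a much smaller $\delta>0$. Let $\cA$ be the last $\lfloor\sigma n^{d-1}\rfloor$ indices in $[s]$. For $j\in\cJ$, put
\[
\cJ'=\cJ\setminus\{j\},\quad N=\prod_{l\neq j}t_l,\quad z=\lfloor\delta n\rfloor,\quad\mu=\lfloor sz/t_j\rfloor,\quad R_j=H(X^{\cJ'}_{\cA}|Z_0).
\]
Add $z$ rows to the $j$th factor, and let $W\in\F^{s\times z}$ be their transpose. The new noisy slices are $Y=GW+\Xi'$, where $G$ has columns $\bigotimes_{l\neq j}x_i^l$. Let $\cE'$ be their sampling pattern, and let $F^+$ be the new value of $F$. By the chain rule,
\begin{equation}\label{eq:plus}
F^+=H(X^{\cJ},W,\Xi'|Z_0)-H(Y|Z_0)\leq F+sz+(1-c)zN-H(Y|Z_0)+o(n^d).
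\end{equation}

By Han's inequality~\cite[Sec.~17.6]{CT}, there is a set $\cB\subseteq\cA$ of size $\mu$ such that $U=X^{\cJ'}_{\cB}$ satisfies
\begin{equation}\label{eq:han}
H(U|Z_0,GW)\geq\frac{\mu}{|\cA|}H(X^{\cJ'}_{\cA}|Z_0,GW)\geq\frac{\mu}{|\cA|}(R_j-zN).
\end{equation}
Obtain $W'$ from $W$ by redrawing the rows in $\cB$ from their conditional law given $X,\cE,\Xi$ and the other rows. Then $(X,W',\cE,\Xi)$ has the law of $(X,W,\cE,\Xi)$. Put $S=W-W'$, which is supported on the rows in $\cB$. Adjoining the redrawn rows at most doubles the relative entropy. So $(X,W',S,\cE,\Xi)$ is tame, where in the reference law the rows of $S$ in $\cB$ are further independent uniform coordinates. We have
\[
Y=GW'+D,\qquad D=GS+\Xi'.
\]
The array $D$ is a noisy tensor with $\mu$ terms, unknown factors $U$, and known data $\theta=(S,X^{\cJ^c}_{\cB},\cE')$. By~\eqref{eq:slack}, $\mu\sum_{l\in\cJ'}t_l\leq czN$. The induction hypothesis thus gives $H(U|D,\theta)=o(n^d)$. With $\Gamma=(Z_0,S,GW')$, which determines $\theta$, it follows that
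\begin{equation}\label{eq:D}
H(D|\Gamma)=H(U,\Xi'|\Gamma)-o(n^d)\geq H(U|Z_0,GW)+(1-c)zN-o(n^d).
\end{equation}
In the last step, tameness evaluates the entropy of $\Xi'$ and removes $S$ from the conditioning. Equality of laws then replaces $W'$ by $W$.

Draw $(\tilde X,\tilde W)$ from the conditional law of $(X,W')$ given $\Gamma$, conditionally independently of everything else. Let $\tilde G$ be built from $\tilde X$. Then $\tilde G\tilde W=GW'$, so $Y=\tilde G\tilde W+D$. Putting $L=H(\tilde W|Y,Z_0,S,\tilde X)$, we obtain
\begin{align*}
H(Y|Z_0)&\geq H(Y|Z_0,S,\tilde X)\\
&\stackrel{(a)}{=}H(\tilde W|Z_0,S,\tilde X)+H(D|\Gamma,\tilde X,\tilde W)-L\\
&\stackrel{(b)}{=}H(W'|Z_0,S,X)+H(D|\Gamma)-L\\
&\stackrel{(c)}{\geq}sz+H(D|\Gamma)-L-o(n^d),
\end{align*}
where $(a)$ is the chain rule, $(b)$ holds by the construction of $(\tilde X,\tilde W)$, and $(c)$ uses tameness. Together with \eqref{eq:plus}--\eqref{eq:D}, this gives
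\begin{equation}\label{eq:gain}
F^+-F\leq-\frac{\mu}{|\cA|}(R_j-zN)+L+o(n^d).
\end{equation}

\emph{Step 3: the bound $L\leq2\gamma sz+o(n^d)$.} Define $h$ by
\[
zh=\mu\sum_{l\in\cJ'}t_l+(1-c)zN .
\]
By~\eqref{eq:slack}, $h\leq N-s-2\eta N$. Put $\xi=\eta\gamma zN/2$, and let $Q_\theta$ be the reference law of $D$ given $\theta$. Let $\cS_\theta$ consist of the arrays $D$ for which
\begin{equation}\label{eq:typical}
Q_\theta(D)\geq q^{-zh-\xi},\qquad Q_\theta(D+V^N)\leq q^{-(z-\dim V)h+\xi}\ \text{ for all subspaces }V\subseteq\F^z .
\end{equation}
A coset of $V^N$ contains at most $q^{h\dim V+2\xi}$ elements of $\cS_\theta$. Hence $\cS_\theta$ satisfies the hypothesis of Lemma~\ref{lem:list}.

We claim that $P_0(D\notin\cS_\theta)\leq q^{-\Omega(n^d)}$. For the first condition in~\eqref{eq:typical}, use $Q_\theta(D)\geq P_0(U)P_0(\Xi'|\cE')$ and Hoeffding's inequality. For the second, there are at most $q^{z^2}=q^{o(n^d)}$ subspaces, since $d\geq3$. So it is enough to rule out a subsequence of subspaces $V$ for which the condition fails with reference probability $q^{-o(n^d)}$.

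Given such a subsequence, put $z'=z-\dim V$. Failure requires $z'h>\xi$, so $z'=\Theta(n)$. Let the columns of $\Lambda\in\F^{z\times z'}$ be a basis of $V^\perp$, with $z'$ pivot rows forming an identity matrix. Condition $P_0$ on failure. The resulting law is tame by (F2). Under it, $D\Lambda$ takes at most $q^{z'h-\xi}$ values for each $\theta$, so
\begin{equation}\label{eq:few}
H(D\Lambda|\theta)\leq z'h-\xi .
\end{equation}
On the other hand, $D\Lambda=G(S\Lambda)+\Xi'\Lambda$. Reveal the non-pivot columns of $\Xi'$, and reveal all but $\mu'=\lfloor\mu z'/z\rfloor$ of the $\mu$ terms. Up to a known shift, $D\Lambda$ becomes a noisy tensor with $z'$ slices, $\mu'$ terms and unknown modes $\cJ'$. Its remaining side information is independent of this smaller system under $P_0$, so it affects the entropy by only $o(n^d)$. Since $\mu'\sum_{l\in\cJ'}t_l\leq cz'N$, the induction hypothesis~\eqref{eq:output} gives $H(D\Lambda|\theta)\geq z'h-o(n^d)$. This contradicts~\eqref{eq:few} and proves the claim. By (F2), $D\in\cS_\theta$ whp under the actual law.

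The variable $\theta$ has $q^{O(\delta n^d)}$ values, with an implicit constant independent of $\delta$. For small $\delta$, the conclusion of Lemma~\ref{lem:list} therefore holds for all the sets $\cS_\theta$ at once, except with reference probability $q^{-\Omega(n^d)}$. Since $\tilde X$ has the law of $X$, it holds for $\tilde G$ whp. Finally, $Y-\tilde G\tilde W=D$. Thus $\tilde W$ lies whp in a list of size at most $q^{2\gamma sz}$ determined by $(Y,\theta,\tilde X)$. This is the required bound on $L$.

\emph{Step 4: summing over the modes.} For the fixed point and the fixed $\sigma$, pass to a subsequence on which $R_j/n^d\to\rho_j$ for all $j\in\cJ$. Divide~\eqref{eq:gain} by $\delta n^d$. Let $n\to\infty$, then $\delta\to0$, then $\gamma\to0$. The result is
\[
\nu_j\frac{\partial f}{\partial\nu_j}\leq-\frac{\alpha\rho_j}{\sigma}.
\]
Han's inequality for the $k$ modes and the chain rule give
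\[
\sum_{j\in\cJ}R_j\geq(k-1)H(X^{\cJ}_{\cA}|Z_0)\geq(k-1)\big(F(t,s)-F(t,s-|\cA|)\big).
\]
Summing over $j$ and letting $\sigma\to0$ proves~\eqref{eq:pde}.
\end{proof}

\begin{lemma}[Information and Cardinality]\label{lem:info}
For every nearly uniform $X$ and every sequence $p\in[0,1]$,
\begin{equation}\label{eq:info}
I(\T(X);Z)=\min\{Cm_e,\,dnr\}+o(nr).
\end{equation}
Moreover, $\log|\cT|=dnr-o(nr)$, and \eqref{eq:info} holds for $\T^*$.
\end{lemma}
\begin{proof}
We have $I(\T(X);Z)=I(X;Z)\leq\min\{Cm_e,dnr\}$. For the reverse bound, pass to a subsequence on which $r/n^{d-1}\to\alpha$ and $\min\{Cm_e/(dnr),1\}\to b$. We may assume $b>0$. Fix $0<b'<b$ and put $r'=\lfloor b'r\rfloor$. Let $p'=\lambda dnr'/n^d$ if $\alpha=0$, and let $p'=\lambda db'\alpha$ otherwise. In both cases $p'\leq p$ for large $n$.

Given the last $r-r'$ terms, we can subtract them and thin the samples to rate $p'$. Lemma~\ref{lem:small}, or Lemma~\ref{lem:large} with $\cJ=[d]$, then gives $H(X_{\leq r'}|Z,X_{>r'})=o(nr)$. Hence
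\[
I(X;Z)\geq H(X_{\leq r'}|X_{>r'})-o(nr)=b'dnr-o(nr),
\]
and \eqref{eq:info} follows as $b'\to b$.

Taking $X$ uniform, $p=1$ and $\epsilon=0$ gives $dnr\geq\log|\cT|\geq H(\T(X))=dnr-o(nr)$. Now fix one factorization for each member of $\cT$. The factorization of $\T^*$ has entropy $\log|\cT|$, so it is nearly uniform.
\end{proof}

\begin{remark}
By monotonicity, $\log|\cT(n;d;r;q)|=(1-o(1))n^d$ for $r\geq n^{d-1}/d$. Larger ranks therefore allow no first-order saving in measurements.
\end{remark}

\begin{lemma}[Posterior List]\label{lem:post}
There is a list $\mathcal{L}(Z)\subseteq\cT$ that contains $\T^*$ whp and satisfies $\log|\mathcal{L}(Z)|\leq\max\{dnr-Cm_e,0\}+o(nr)$.
\end{lemma}
\begin{proof}
Let $\Upsilon=-\log\Pr(\T^*|Z)\geq0$. By Lemma~\ref{lem:info}, $\E\Upsilon=\max\{dnr-Cm_e,0\}+o(nr)$. It suffices to show that $\Upsilon\leq\E\Upsilon+o(nr)$ whp, for we can then list the tensors of large posterior probability. If $Cm_e\geq dnr$, this is Markov's inequality. Otherwise, let $y$ be the vector of sampled values. Bayes' rule gives
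\[
\Upsilon=\log|\cT|-{\rm score}(\T^*)+\log\big(q^{|\cE|}\Pr(y|\cE)\big).
\]
The score is $Cm_e+o(nr)$ whp, and the last term is below $-n$ with probability at most $q^{-n}$. So $\Upsilon\geq\E\Upsilon-o(nr)$ whp. As $\Upsilon\geq0$ and $\E\Upsilon=O(nr)$, this forces $\E|\Upsilon-\E\Upsilon|=o(nr)$.
\end{proof}

\section{Noise-free Scenario}\label{sec:free}

Here $\epsilon=0$ and $C=1$. From now on, $\delta\in(0,1)$ is an arbitrary constant.

\subsection{Converse}

\begin{theorem}[Converse I]
For any $m\leq(1-\delta)dnr$ sensing tensors and any decoder, $P_e\to1$.
\end{theorem}
\begin{proof}
Given the sensing tensors, the decoder has at most $q^m$ outputs. Hence $1-P_e\leq q^m/|\cT|$, which tends to zero by Lemma~\ref{lem:info}.
\end{proof}

\subsection{Achievability}

The sampled entries reduce $\cT$ to a list, and the dense measurements select one member. The latter play the role of the precode in a Raptor code~\cite{Sh}.

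\begin{theorem}[Achievability I]\label{thm:ach1}
If $m_e+m_u\geq(1+\delta)dnr$ and $m_u\geq\delta nr$, then whp $\T^*$ is the only member of $\cT$ that fits the measurements. In particular, rank minimization has $P_e\to0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:post} gives $\log|\mathcal{L}(Z)|\leq m_u-\delta nr+o(nr)$. Each tensor other than $\T^*$ fits the dense measurements with probability $q^{-m_u}$. So a search of the list succeeds whp. Given all the data, $\T^*$ is uniform on the members of $\cT$ that fit. If there are two or more of them, every decoder fails with conditional probability at least $1/2$. Hence there is only one whp.
\end{proof}

\section{Noisy Scenario}\label{sec:noisy}

Put $p_c=\lambda dnr/n^d$ and $I(p)=I(\T^*;Z)$. Let $y_\omega$ be a noisy measurement of $T^*_\omega$, and let $Z_{\sim\omega}$ be the record of the other positions. As in the area theorem~\cite{AKB}, differentiation in $p$ gives
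\begin{equation}\label{eq:exit}
I'(p)=\sum_\omega\big(H(y_\omega|Z_{\sim\omega})-H(\pi)\big),
\end{equation}
which is nonincreasing in $p$. Each summand is the mean of $H(P*\pi)-H(\pi)$, where $P$ is the law of $T^*_\omega$ given $Z_{\sim\omega}$. This is a continuous function of $P$ with values in $[0,C]$. Since the channel matrix is invertible, it equals $C$ only for uniform $P$, and $0$ only for point masses.

\subsection{Converse}

\begin{theorem}[Converse II]
(i) For any $m\leq(1-\delta)\lambda dnr$ sensing tensors and any decoder, $P_e\to1$.

(ii) Let $p_c\leq1$, $m_u=0$ and $m_e\leq(1-\delta)\lambda dnr$. Any estimator gets at most $(1/q+o(1))(1-p)n^d$ unsampled entries right in expectation.
\end{theorem}
\begin{proof}
(i) Whp, the noise vector takes a value of probability at most $q^{-(1-C)m+\delta dnr/2}$. Summing over the $q^m$ possible observations gives $1-P_e\leq q^{Cm+\delta dnr/2}/|\cT|+o(1)$. This tends to zero by Lemma~\ref{lem:info}.

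(ii) Concavity and Lemma~\ref{lem:info} give
\[
I'(p)\geq\frac{I(p_c)-I(p)}{p_c-p}=(C-o(1))n^d .
\]
By~\eqref{eq:exit}, the law of $T^*_\omega$ given $Z_{\sim\omega}$ is within $o(1)$ of uniform on average. For an unsampled position, this law is the full posterior.
\end{proof}

\subsection{Achievability}

We use the decoder that returns a member of $\cT$ disagreeing with the fewest measurements. It is the maximum a posteriori rule, so it suffices to exhibit any successful decoder.

\begin{theorem}[Achievability II]\label{thm:ach2}
(i) If $m_e+m_u\geq(1+\delta)\lambda dnr$ and $m_u\geq\delta nr$, then $P_e\to0$.

(ii) If $m_u=0$ and $m_e\geq(1+\delta)\lambda dnr$, then some estimate $\hat\T\in\cT$ differs from $\T^*$ in $o(n^d)$ entries whp.
\end{theorem}
\begin{proof}
(i) By discarding measurements, assume that $m_u=O(nr)$. Lemma~\ref{lem:post} gives $\log|\mathcal{L}(Z)|\leq Cm_u-C\delta nr+o(nr)$. On the dense measurements, $\T^*$ scores at least $\tau=Cm_u-C\delta nr/2$ whp. For any other tensor, the differences between observed and predicted values are independent and uniform. Thus $\E\,q^{\rm score}=1$, and the score reaches $\tau$ with probability at most $q^{-\tau}$. A union bound over the list finishes the proof.

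(ii) Now $I'(p)\leq(I(p)-I(p_c))/(p-p_c)=o(n^d)$. By~\eqref{eq:exit}, guessing the most likely value of each entry produces $o(n^d)$ errors in expectation. Moving to the nearest member of $\cT$ at most doubles their number.
\end{proof}

\begin{remark}
Letting $\delta\to0$ slowly in Theorems~\ref{thm:ach1} and~\ref{thm:ach2} gives exact recovery from $(1+o(1))\lambda dnr$ measurements. If $p_c\leq1$, all but $o(nr)$ of them can be single entries.
\end{remark}

At moderate ranks, the dense measurements can be omitted altogether.

\begin{theorem}[Achievability III]
Let $\log n=o(r)$ and $r=o(n)$. If $m_u=0$ and $m_e\geq(1+\delta)\lambda dnr$, then $P_e\to0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the prior.} Uniform factors all have rank $r$ whp. In that case the rank-one terms of $\T(X)$ are unique (cf.~\cite{K}). Indeed, the mode-1 slices span the same space as the $r$ tensors $\bigotimes_{j\geq2}x_i^j$, and the only rank-one elements of that space are multiples of these. Let $R$ be the number of rank-one tensors. Conditioned on full rank, $\T(X)$ is uniform on a set of size $(1-o(1))\binom Rr$, while $|\cT|\leq\sum_{i\leq r}\binom Ri=(1+o(1))\binom Rr$. So we may take $\T^*=\T(X)$ with $X$ uniform.

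\emph{Step 2: properties of the factors.} Flatten $\T^*$ as $X^1G^{\top}$. Split the rows of $G$ into the $n^{d-2}$ cyclic diagonals $\{(a,a+a_3,\dots,a+a_d):a\in\mathbb{Z}_n\}$. The restriction of $G$ to a diagonal is an $n\times r$ matrix whose entries are i.i.d.\ with full support. So is each $X^j$. For a small constant $\zeta>0$ and any fixed $\gamma>0$, whp all these matrices $P$ have two properties.
\begin{itemize}
\item[(P1)] For $w\neq0$, the word $Pw$ has weight above $2\zeta n$. It is $\gamma$-balanced if $w$ has weight at least $\gamma r$.
\item[(P2)] Delete at most $\zeta n$ rows, and let $1\leq k\leq2r$. The column space then meets the span of any $k$ vectors of weight at most $\zeta n$ in dimension below $k/2$.
\end{itemize}
To see this, let $\rho<1$ bound the atoms of the entries. The entries of $Pw$ are i.i.d.\ and vanish with probability at most $\rho$. They tend to uniform as the weight of $w$ grows. Hoeffding's inequality and $q^r=q^{o(n)}$ give (P1). A failure of (P2) prescribes $PW$ on the remaining rows, for some $W$ with $\lceil k/2\rceil$ independent columns. There are $q^{(o_\zeta(1)+o(1))nk}$ choices of the deleted rows, the sparse vectors and the coefficients. Each choice has probability at most $\rho^{(1-\zeta)nk/2}$, so a union bound applies.

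\emph{Step 3: approximate recovery gives most rows of $G$.} Let $\hat\T\in\cT$ have $o(n^d)$ errors, and factor its flattening as $\hat P\hat G^{\top}$ with $r$ columns. On some diagonal, the $n\times n$ error matrix has $o(n^2)$ nonzero entries. Delete the $o(n)$ rows and columns that contain more than $\zeta n$ of them. On what remains, write the true matrix as $P_0Q_0^{\top}$, and write the error as $P_1Q_1^{\top}$ with $k$ columns, where $k\leq2r$ is its rank. If $k\geq1$, then Sylvester's inequality, (P1) and (P2) give
\[
r\geq\rank[P_0\ P_1]+\rank[Q_0\ Q_1]-(r+k)>r .
\]
Hence $k=0$. After a change of basis in $\F^r$, the matrices $\hat P$ and $X^1$ therefore agree on the remaining rows. By (P1), each row in which $\hat G$ and $G$ differ then causes at least $\zeta n$ errors. So they differ in only $o(n^{d-1})$ rows.

\emph{Step 4: decoding withheld slices.} Let $\cI\subset[n]$ have $\lfloor\sigma n\rfloor$ elements, with $\sigma>0$ small in terms of $\delta$. Theorem~\ref{thm:ach2}(ii) and Steps 1--3 apply to the subtensor on $([n]\setminus\cI)^d$. Let $G$ and $\hat G$ now refer to this subtensor. For $a\in\cI$, the slice with first index $a$ and all other indices outside $\cI$ is $Gw_a$, where $w_a$ is row $a$ of $X^1$. Its sampling and noise are independent of $(X,\hat G)$. With probability $1-q^{-\Omega(r)}$, it has at least $3(1-\gamma)\lambda r$ samples.

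Accept $w$ if $\hat Gw$ disagrees with at most a fraction $\epsilon+\gamma$ of these samples. We apply the Chernoff bound, which is valid for sampling without replacement~\cite{H}, with $\gamma$ small.
\begin{itemize}
\item For $w=w_a$, the expected fraction is $\epsilon+o(1)$. So $w_a$ is rejected with probability $q^{-\Omega(r)}$.
\item If $w-w_a$ has weight at least $\gamma r$, the expected fraction is at least $1-1/q-\gamma-o(1)$ by (P1). The relative entropy of Bernoulli$(\epsilon)$ from Bernoulli$(1-1/q)$ is $C$. So each such $w$ is accepted with probability at most $q^{-2r}$.
\item There are $q^{o_\gamma(1)r}$ other vectors. By (P1), their expected fraction exceeds $\epsilon$ by a constant independent of $\gamma$. Each is accepted with probability at most $q^{-c'r}$, where $c'>0$ is independent of $\gamma$.
\end{itemize}
The slice is thus decoded incorrectly with probability $q^{-\Omega(r)}=o(1/n)$. Whp we obtain all rows of $X^1$ in $\cI$, up to one common change of basis.

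Repeat this for a bounded number of sets $\cI$ that cover $[n]$ and share $\lfloor\sigma n/2\rfloor$ indices. The shared rows have rank $r$ whp, so the bases can be aligned. This yields the column space of $X^1$, and the other factors are treated in the same way. The tensor $\T^*$ lies in the tensor product of these $d$ spaces. By (P1), that product is a code of minimum distance at least $(2\zeta n)^d$. Hence $\T^*$ is whp the codeword nearest to the estimate of Theorem~\ref{thm:ach2}(ii).
\end{proof}

\end{document}
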